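# Adjoint equations for hybrid systems whose sliding mode is realized by hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay with hysteresis $\varepsilon$ replaces a sliding arc by about $1/\varepsilon$ ordinary transitions. We ask whether the gradients computed through these transitions converge to the gradient given by the adjoint equations of sliding motion. We treat trajectories with one nondegenerate sliding arc and a finite-dimensional space of piecewise smooth controls. In general the answer is no. The limiting adjoint equations contain one more variable, a piecewise constant multiplier of the switching frequency. Under a linear independence condition we find the limit distribution of the gradients. Its mean is the sliding gradient if the trajectory ends in the sliding mode, and it has an explicit bias after a tangential exit. For unconstrained problems ending in the sliding mode, under the same condition, limits of local minimizers satisfy a weak maximum principle with the additional multiplier. A strict form of this principle is sufficient, and the limits can fill an open set of controls.

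## 1. Introduction

A hybrid system with two discrete states follows $x'=f_1(x,u)$ where $h(x)<0$ and $x'=f_2(x,u)$ where $h(x)>0$. If both fields point towards the surface $\Sigma=\{h=0\}$, the Filippov solution slides on it. Sliding idealizes the behavior of a relay with hysteresis, which passes from state 1 to state 2 when $h$ reaches $\varepsilon$ and returns when $h$ reaches $-\varepsilon$.

Pytlak and Suski [8] give two kinds of adjoint equations for such systems. For ordinary transitions these are differential equations with jump conditions. For sliding motion they are differential–algebraic equations of index 2. Equations of the first kind give the exact gradient for the relay, so one may ask whether they tend to those of the second kind as $\varepsilon\to0$.

The convergence of relay trajectories to sliding trajectories is classical ([5], [12]; see also [3]). Gradients have been studied for other approximations. Stewart and Anitescu [10] showed that smoothing can give the correct sensitivities and that integration with a fixed step does not. Smoothing is analyzed further in [13], spurious minima caused by time stepping are discussed in [6], and correct sensitivities are recovered by switch detection in [7]. For hysteresis, the closest result known to us is that of Bonet and Seara [4], who found chaotic dynamics near a grazing–sliding bifurcation. It is also known in other settings that small rapid oscillations of a function create local minima [1], and that discontinuities bias sampled gradients [11].

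We know of no earlier description of the limit of the relay gradients. The discrepancy found here involves no discretization error. It arises because the relay has a phase, which affects the state by $O(\varepsilon)$ but has derivatives of order $1/\varepsilon$.

Our approach rests on a change of variables which removes the jumps at all relay transitions from the linearized equations (Lemma 2.2). It gives the limiting adjoint equations (Theorem 4.2), the limit distribution of the gradients (Theorem 4.3), and necessary and sufficient conditions, differing only in strictness and in a minimality requirement, for limits of local minimizers (Theorem 5.1).

## 2. Sliding motion and relay motion

Let $x\in\mathbb R^n$, $t\in[0,t_f]$, and fix $x(0)=x_0$ with $h(x_0)\le0$. Put $a_q=h_xf_q$ for $q=1,2$. Wherever $a_1>a_2$, on or off $\Sigma$, define
$$
\alpha=\frac{a_1}{a_1-a_2},\qquad f_F=(1-\alpha)f_1+\alpha f_2,\qquad r=\frac{f_1-f_2}{a_1-a_2},\qquad \omega=\frac{-a_1a_2}{a_1-a_2},
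$$
and set $s_1=1-\alpha$, $s_2=-\alpha$. The following identities hold:
$$
f_q=f_F+a_qr,\qquad h_xf_F=0,\qquad h_xr=1,\qquad s_qa_q=\omega. \tag{2.1}
$$
The quantity $\omega/\varepsilon$ is the usual expression for the number of relay transitions per unit time (cf. [9]).

We write $x$ for the Filippov trajectory and $x_\varepsilon$ for the relay trajectory started in state 1. Superscripts $\pm$ denote one-sided values in time. We make two hypotheses.

**(H1)** The functions $f_1,f_2,h$ and the terminal cost $\phi$ are $C^\infty$. Controls belong to a finite-dimensional normed space $\mathcal V$ of functions which are $C^\infty$ on each closed interval of a fixed partition of $[0,t_f]$. The interior points of the partition are called *breakpoints*.

**(H2)** The set $\mathcal U\subset\mathcal V$ is open. For $u\in\mathcal U$ the trajectory $x$ follows $f_1$ in $\{h<0\}$ until a time $\tau_0\in[0,t_f)$ which is not a breakpoint, and then slides. One of the following cases holds throughout $\mathcal U$.

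* *Case 1–3.* Sliding lasts until $\tau_K=t_f$, and $a_1^\pm>0>a_2^\pm$ on $[\tau_0,t_f]$.
* *Case 1–3–1.* Sliding lasts until a time $\tau_K\in(\tau_0,t_f)$ which is not a breakpoint, and $a_1^\pm>0>a_2^\pm$ on $[\tau_0,\tau_K)$. At $\tau_K$ we have $a_1=0$, $\frac d{dt}a_1<0$ and $a_2<0$. On $(\tau_K,t_f]$ the trajectory follows $f_1$ in $\{h<0\}$.

The breakpoints $\tau_1<\dots<\tau_{K-1}$ inside the sliding arc are the same for all $u\in\mathcal U$.

These conditions persist under small changes of $u$. We call $\tau_1,\dots,\tau_K$ the *nodes*. If there are no breakpoints, then $K=1$. All estimates below are for small $\varepsilon$. They are uniform for $u$ in compact subsets of $\mathcal U$ and for directions $d\in\mathcal V$ with $\|d\|\le1$.

Define
$$
\Theta_k(u)=\int_{\tau_{k-1}}^{\tau_k}\omega(x,u)\,dt,\qquad Z_k(u)=\int_{\tau_0}^{\tau_k}\Big|\frac d{dt}h(x_\varepsilon)\Big|\,dt .
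$$

**Lemma 2.1.** *Assume (H1) and (H2). In Case 1–3,*
$$
x_\varepsilon-x=O(\varepsilon)\ \text{ on }[0,t_f],\qquad Z_k=2(\Theta_1+\dots+\Theta_k)+O(\varepsilon).
$$
*In Case 1–3–1 the same holds on $[0,\tau_K-\delta]$, for any fixed $\delta>0$, and for $k<K$.*

*Proof.* The two trajectories coincide until $\tau_0$. Afterwards, as long as $x_\varepsilon$ stays in a small tube around $x$, we have $a_1>0>a_2$ and hence $|h(x_\varepsilon)|\le\varepsilon$. Since $a_q=\frac d{dt}h(x_\varepsilon)$, integration by parts gives
$$
\int g\,a_q\,dt=O(\varepsilon) \tag{2.2}
$$
over any subinterval, provided that $g$ is bounded and Lipschitz between the nodes, uniformly in $\varepsilon$.

Apply (2.2) and Gronwall's inequality to $x_\varepsilon'=f_F+a_qr$. This gives $x_\varepsilon-x=O(\varepsilon)$, so the tube is never left. The second estimate follows from (2.2) and the identity $|a_q|=2\omega-(1-2\alpha)a_q$. ∎

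Thus the relay makes $\Theta_k/\varepsilon+O(1)$ transitions in $(\tau_{k-1},\tau_k)$. Its state $q_k$ at $\tau_k$ is determined by $Z_k$:
$$
q_k=1\ \text{ if }Z_k\in(-\varepsilon,\varepsilon)+4\varepsilon\mathbb Z,\qquad q_k=2\ \text{ if }Z_k\in(\varepsilon,3\varepsilon)+4\varepsilon\mathbb Z. \tag{2.3}
$$
On these intervals $h(x_\varepsilon(\tau_k))$ is an affine function of $Z_k$, with slope $1$ and $-1$ respectively.

Let $y$ be the derivative of $x_\varepsilon$ with respect to the control in the direction $d$. It satisfies $y(0)=0$ and the linearized equations, with the standard jump [2] at each transition:
$$
y'=(f_q)_xy+(f_q)_ud,\qquad y^+=y^-+(f_{q^+}-f_{q^-})\frac{h_xy^-}{a_{q^-}}. \tag{2.4}
$$
For $t\geq\tau_0$ introduce the variables
$$
e=h_xy,\qquad Y=y-er,\qquad \theta=s_qe. \tag{2.5}
$$

**Lemma 2.2.** *On any interval without breakpoints on which $a_1>0>a_2$, the functions $Y$ and $\theta$ are continuous and satisfy*
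$$
\begin{aligned}
Y'&=(f_F)_xY+(f_F)_ud+a_q\Big[r_xY+r_ud+\frac\theta\omega\big((f_F)_xr-r_xf_F-r_uu'\big)\Big],\\
\theta'&=\omega_xY+\omega_ud+a_q\Big[\alpha_xY+\alpha_ud+\frac\theta\omega\big(\omega_xr-\alpha_xf_F-\alpha_uu'\big)\Big].
\end{aligned} \tag{2.6}
$$

*Proof.* At a transition, (2.1) and (2.4) give $e^+/a_{q^+}=e^-/a_{q^-}$ and $y^+-y^-=(e^+-e^-)r$. Hence $Y$ and $\theta=\omega e/a_q$ do not jump.

Between transitions $e'=(a_q)_xy+(a_q)_ud$. Differentiating the identities $f_q=f_F+a_qr$ and $s_qa_q=\omega$ in the direction $(y,d)$, we obtain
$$
y'=(f_F)_xy+(f_F)_ud+e'r+a_q(r_xy+r_ud),\qquad s_qe'=\omega_xy+\omega_ud+a_q(\alpha_xy+\alpha_ud).
$$
Along the trajectory,
$$
r'=r_x(f_F+a_qr)+r_uu',\qquad s_q'=-\alpha_x(f_F+a_qr)-\alpha_uu'.
$$
Substitute these expressions into $Y'=y'-e'r-er'$ and $\theta'=s_qe'+es_q'$. Using $y=Y+er$ and $e=a_q\theta/\omega$, we arrive at (2.6). ∎

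## 3. Optimal control problem with hysteresis and piecewise smooth controls

We compare the problems
$$
\mathbf{(P)}\quad\min_{u\in\mathcal U}J(u)=\phi(x(t_f)),\qquad\qquad \mathbf{(P_\varepsilon)}\quad\min_{u\in\mathcal U}J_\varepsilon(u)=\phi(x_\varepsilon(t_f)).
$$
The functions $J$ and $\Theta=(\Theta_1,\dots,\Theta_K)$ are smooth by the implicit function theorem. We denote derivatives with respect to $u$ by $D$. Some results require that the numbers of transitions between consecutive nodes can be varied independently.

**(CQ)** The functionals $D\Theta_1(u),\dots,D\Theta_K(u)$ are linearly independent for every $u\in\mathcal U$.

A transition may fall exactly on a node. Near such a control we can place the transition either before or after the node, extending the corresponding piece of the control smoothly. Each choice gives a smooth function of $u$, and the true trajectory is a continuous selection from these finitely many functions. It is therefore locally Lipschitz in $u$. At such controls $D$ refers to either choice, with the corresponding value of $q_k$. Almost everywhere, one of the choices gives the true derivative.

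Fix a sequence $\mathbf q=(q_1,\dots,q_K)\in\{1,2\}^K$. In Case 1–3–1 we always put $q_K=1$. Along the Filippov trajectory consider the *limit system*
$$
Y'=(f_F)_xY+(f_F)_ud,\qquad\theta'=\omega_xY+\omega_ud. \tag{3.1}
$$
Its initial values at $\tau_0$ are given by (2.5) with $q=1$. At the nodes we set
$$
e_k=\frac{\theta^-}{s^-_{q_k}},\qquad\text{and, for }k<K,\qquad Y^+=Y^-+e_k(r^--r^+),\quad\theta^+=s^+_{q_k}e_k. \tag{3.2}
$$
By (2.1), $h_xY=0$ throughout.

Put $y(\tau_K)=Y(\tau_K)+e_Kr^-$. In Case 1–3–1, continue $y$ to $t_f$ by the linearized equation of state 1. Finally define
$$
G_{\mathbf q}d=\phi_x(x(t_f))\,y(t_f).
$$
Both $G_{\mathbf q}$ and $e_k$ are linear functionals of $d$ which depend smoothly on $u$.

**Proposition 3.1.** *Assume (H1) and (H2), and let $\mathbf q$ be the sequence of relay states at the nodes.*

*(i) In Case 1–3, $DJ_\varepsilon=G_{\mathbf q}+O(\varepsilon)$ and $D[h(x_\varepsilon(\tau_k))]=e_k+O(\varepsilon)$. The second relation also holds in Case 1–3–1 for $k<K$.*

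*(ii) In Case 1–3–1, $J_\varepsilon=J+O(\varepsilon)$. Let $B_\varepsilon$ be the set of controls for which $a_1<\varepsilon^{3/4}$ at the last transition from state 1 to state 2. Outside $B_\varepsilon$ we have $DJ_\varepsilon=G_{\mathbf q}+o(1)$. Under (CQ), the part of $B_\varepsilon$ in any compact set has Lebesgue measure $O(\sqrt\varepsilon)$.*

*Proof of (i).* On the interval in question $\omega$ is bounded below, so the coefficients in (2.6) are bounded. At a node $y$ and $e$ are continuous. Hence the variables (2.5) obey (3.2), with coefficients evaluated at $x_\varepsilon(\tau_k)$.

It follows that $(Y,\theta)$ is bounded and Lipschitz between the nodes, uniformly in $\varepsilon$. The same is then true of the square brackets in (2.6). By (2.2), the terms containing them have integrals $O(\varepsilon)$. Lemma 2.1 and Gronwall's inequality show that $(Y,\theta)$ differs from the solution of (3.1)–(3.2) by $O(\varepsilon)$. Both assertions follow. ∎

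Part (ii) is proved in Appendix A.

## 4. Adjoint equations

In Case 1–3 let $\lambda_+=\phi_x^T(x(t_f))$. In Case 1–3–1 let $\lambda_+$ be the value at $\tau_K$ of the solution of $\lambda'=-(f_1)_x^T\lambda$ with $\lambda(t_f)=\phi_x^T(x(t_f))$.

For $\mu\in\mathbb R^K$, let $\lambda$ be the continuous solution on the sliding arc of
$$
\lambda'=-(f_F)_x^T\lambda-\mu_k\omega_x^T+\lambda_hh_x^T,\qquad 0=h_x\lambda,\qquad t\in(\tau_{k-1},\tau_k), \tag{4.1}
$$
where $\lambda(\tau_K)$ is the orthogonal projection of $\lambda_+$ onto the tangent space of $\Sigma$. Since $(h_x)'=-h_x(f_F)_x$, this solution is obtained by solving the differential equation with $\lambda_h=0$ and projecting. For $\mu=0$, equations (4.1) are the adjoint equations of [8], with the opposite sign convention for $\lambda$.

For $q=1,2$ define, with all functions evaluated at the relevant node,
$$
\begin{aligned}
\Delta_k^q&=\lambda^T(r^--r^+)+\mu_{k+1}s_q^+-\mu_ks_q^-,\qquad k<K,\\
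\Delta_K^q&=\lambda_+^Tr^--\mu_Ks_q^-.
\end{aligned} \tag{4.2}
$$

**Lemma 4.1.** *Assume (H1) and (H2). For every $\mathbf q$ and every $\mu\in\mathbb R^K$,*
$$
G_{\mathbf q}=DJ+\sum_{k=1}^K\mu_kD\Theta_k+\sum_{k=1}^K\Delta_k^{q_k}e_k. \tag{4.3}
$$
*Moreover,*
$$
e_k\in\frac{D\Theta_k}{s^-_{q_k}}+\operatorname{span}\{D\Theta_l:\ l<k\}. \tag{4.4}
$$

*Proof.* Let $(\bar Y,\bar\theta)$ solve (3.1) with the same initial values and without jumps. We first check that this is the linearization of the sliding trajectory.

The variation of the entry time is $\delta\tau_0=-h_xy/a_1$. Therefore
$$
\bar Y(\tau_0)=y+(f_1-f_F)\,\delta\tau_0,\qquad \bar\theta(\tau_0)=-\omega\,\delta\tau_0 .
$$
The variation of the exit time contributes nothing, because $f_F=f_1$ and $\omega=0$ there. Consequently
$$
\bar\theta(\tau_k)=D(\Theta_1+\dots+\Theta_k)d,\qquad (G_{\mathbf q}-DJ)d=\lambda_+^T\big(Y(\tau_K)-\bar Y(\tau_K)+e_Kr^-\big).
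$$

On $(\tau_{k-1},\tau_k)$ put $I=\lambda^TY+\mu_k\theta$ and $\bar I=\lambda^T\bar Y+\mu_k\bar\theta$. Both have derivative $(\lambda^T(f_F)_u+\mu_k\omega_u)d$. The increments of $\bar I$ over these intervals add up to
$$
\lambda_+^T\bar Y(\tau_K)+\sum_k\mu_kD\Theta_kd-I(\tau_0).
$$
By (3.2), $I$ jumps by $\Delta_k^{q_k}e_k$ at $\tau_k$ for $k<K$. Also $I(\tau_K^-)=\lambda_+^T(Y(\tau_K)+e_Kr^-)-\Delta_K^{q_K}e_K$. So the increments of $I$ add up to
$$
\lambda_+^T\big(Y(\tau_K)+e_Kr^-\big)-\sum_k\Delta_k^{q_k}e_k-I(\tau_0).
$$
Equating the two sums gives (4.3).

The number $\Delta_k^{q_k}$ is an affine function of $\mu_k,\dots,\mu_K$ alone, and its coefficient of $\mu_k$ is $-s^-_{q_k}\ne0$. Comparing coefficients of $\mu_k$ in (4.3) shows that $D\Theta_k-s^-_{q_k}e_k$ is a combination of $e_1,\dots,e_{k-1}$. Induction gives (4.4). ∎

By the same triangular structure, the equations $\Delta_k^{q_k}=0$, $k=K,\dots,1$, have a unique solution. We denote it by $\mu(\mathbf q)$. These equations are the terminal and jump conditions for the additional adjoint variable.

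For comparison, the exact adjoint $p$ of the relay system satisfies $p'=-(f_q)_x^Tp$ and $p(t_f)=\phi_x^T(x_\varepsilon(t_f))$. At each transition $p^-=p^+-\pi h_x^T$, where the multiplier $\pi$ makes $p^Tf_q$ continuous.

**Theorem 4.2.** *Assume (H1) and (H2), and let $\mathbf q$ be the sequence of relay states at the nodes. In Case 1–3,*
$$
DJ_\varepsilon=DJ+\sum_{k=1}^K\mu_k(\mathbf q)\,D\Theta_k+O(\varepsilon). \tag{4.5}
$$
*The multipliers of the transitions in $(\tau_{k-1},\tau_k)$ are $\pi=-\mu_k(\mathbf q)+O(\varepsilon)$ from state 1 to state 2, and $\pi=\mu_k(\mathbf q)+O(\varepsilon)$ in the other direction.*

*In Case 1–3–1, formula (4.5) holds outside $B_\varepsilon$, with $o(1)$ in place of $O(\varepsilon)$.*

*Proof.* The statements about gradients follow from Proposition 3.1 and (4.3).

For the multipliers, start (2.4) at a time $t\in(\tau_{k-1},\tau_k)$ with $d=0$, $Y=0$ and $\theta=1$, that is, with $y=r/s_q$. Since $p^Ty$ is constant, $\phi_xy(t_f)$ equals $m(t)=p^Tr/s_q$. By Lemma 2.2, $m$ does not jump at transitions.

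The proof of Proposition 3.1(i) applies to these initial data. For the limit system with $\mu=\mu(\mathbf q)$, the function $I$ is constant and equal to $\mu_k$. Hence $m=\mu_k(\mathbf q)+O(\varepsilon)$. Finally, $\pi=(p^+-p^-)^Tr=m(s_{q^+}-s_{q^-})$ and $s_1-s_2=1$. ∎

The sequence $\mathbf q$ can change when $u$ changes by $O(\varepsilon)$, so we next describe the distribution of the gradients. For each $u$, let $\mathbb E$ denote expectation with respect to independent random states $q_k$ with
$$
\mathbb P(q_k=2)=\alpha(\tau_k^-).
$$
Put $\bar\mu=0$ in Case 1–3 and $\bar\mu=\lambda_+^Tr(\tau_K)$ in Case 1–3–1. Let $\kappa_k$ be the value of $\Delta_k^{q_k}$ at $\mu=(\bar\mu,\dots,\bar\mu)$. It does not depend on $q_k$. Indeed,
$$
\kappa_k=\lambda^T(r^--r^+)+\bar\mu(\alpha^--\alpha^+),\qquad k<K,
$$
while $\kappa_K=\phi_xr^-$ in Case 1–3 and $\kappa_K=0$ in Case 1–3–1.

**Theorem 4.3.** *Assume (H1), (H2) and (CQ).*

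*(i) For every $\rho\in C_c(\mathcal U)$ and every bounded continuous function $\Phi$ on $\mathcal V^*$,*
$$
\lim_{\varepsilon\to0}\int\rho\,\Phi(DJ_\varepsilon)\,du=\int\rho\;\mathbb E\,\Phi(G_{\mathbf q})\,du .
$$
*In Case 1–3–1 any value may be assigned to $DJ_\varepsilon$ on $B_\varepsilon$.*

*(ii) The mean and variance of the limit are*
$$
\mathbb E\,G_{\mathbf q}=DJ+\bar\mu\sum_kD\Theta_k,\qquad \operatorname{Var}(G_{\mathbf q}d)=\sum_k\kappa_k^2\,\mathbb E(e_kd)^2.
$$

*(iii) $DJ_\varepsilon\to DJ$ locally in measure if and only if $\bar\mu$ and all $\kappa_k$ vanish on $\mathcal U$.*

*Proof.* (i) By Proposition 3.1, it suffices to show that the indicator of the controls with a given sequence $\mathbf q$ converges weakly to $\mathbb P(\mathbf q)$. We use induction on the number of prescribed states, omitting $k=K$ in Case 1–3–1. Let $\chi_\varepsilon$ be the indicator for prescribed $q_1,\dots,q_{k-1}$. Since
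$$
\frac1{s_q}=\frac{\alpha-\mathbf 1_{\{q=2\}}}{\alpha(1-\alpha)}, \tag{4.6}
$$
we must prove that $\chi_\varepsilon/s^-_{q_k}\rightharpoonup0$.

By (2.3), $\chi_\varepsilon=\chi(Z_1/\varepsilon,\dots,Z_{k-1}/\varepsilon)$ for a periodic step function $\chi$. First replace $\chi$ by a smooth periodic function $\psi$, and put
$$
F_\varepsilon=\psi(Z_1/\varepsilon,\dots,Z_{k-1}/\varepsilon)\,h(x_\varepsilon(\tau_k))=O(\varepsilon).
$$
By (CQ) there is a smooth vector field $v$ on $\mathcal U$ with $D\Theta_lv=\delta_{lk}$. Proposition 3.1(i) and (4.4) give $DZ_lv=O(\varepsilon)$ for $l<k$, and then
$$
DF_\varepsilon v=\psi/s^-_{q_k}+O(\varepsilon).
$$
For smooth $\rho$ we have $\int\rho\,DF_\varepsilon v\,du=-\int F_\varepsilon\operatorname{div}(\rho v)\,du=O(\varepsilon)$. Thus $\psi/s^-_{q_k}\rightharpoonup0$.

We can choose $0\le\psi\le1$ equal to $\chi$ unless one of its arguments is within $\delta$ of an odd integer. By (4.4) and (CQ), locally each $Z_l$ increases along some fixed direction, with slope bounded above and below by positive constants. Hence, on a compact set, $\psi$ and $\chi$ differ only on a set of measure $O(\delta)$, uniformly in $\varepsilon$. Letting $\delta\to0$ completes the induction.

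(ii) In (3.2), $\theta(\tau_k^-)$ depends only on $q_1,\dots,q_{k-1}$, and $\mathbb E(1/s^-_{q_k})=0$ by (4.6). Thus the $e_k$ have mean zero and are mutually orthogonal. The one exception is $e_K$ in Case 1–3–1, whose coefficient $\kappa_K$ is zero. Now apply (4.3) with $\mu=(\bar\mu,\dots,\bar\mu)$.

(iii) If $\bar\mu$ and all $\kappa_k$ vanish, then $G_{\mathbf q}=DJ$ by (4.3), and Proposition 3.1 applies. Conversely, convergence in measure and (i) force the limit distribution to be concentrated at $DJ$. By (CQ) and (4.4), $\sum_k D\Theta_k\ne0$ and $e_k\ne0$. So (ii) gives $\bar\mu=0$ and $\kappa_k=0$. ∎

In particular, for smooth controls and a tangential exit, the gradients converge locally in measure to $DJ+\bar\mu\,D\Theta_1$. This differs from $DJ$ unless $\lambda_+$ is orthogonal to $f_1-f_2$ at the exit.

## 5. The weak maximum principle

In this section Case 1–3 holds. We say that $u\in\mathcal U$ satisfies **(NC)** if there are $\mu\in\mathbb R^K$ and an adjoint function $\lambda$ with the following properties.

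*(i) Terminal condition.* The vector $\lambda(t_f)$ is the projection of $\phi_x^T(x(t_f))$ onto the tangent space of $\Sigma$.

*(ii) Adjoint equations.* Equations (4.1) hold on the sliding arc, and $\lambda'=-(f_1)_x^T\lambda$ before it.

*(iii) Jump conditions.* At $\tau_0$, for some number $\pi$,
$$
\lambda^-=\lambda^+-\pi h_x^T,\qquad(\lambda^-)^Tf_1=(\lambda^+)^Tf_F+\mu_1\omega .
$$
At the nodes,
$$
\Delta_k^1\Delta_k^2\ge0,\qquad k=1,\dots,K. \tag{5.1}
$$

*(iv) Stationarity.* For all $d\in\mathcal V$,
$$
\int_0^{\tau_0}\lambda^T(f_1)_ud\,dt+\sum_{k=1}^K\int_{\tau_{k-1}}^{\tau_k}\big(\lambda^T(f_F)_u+\mu_k\omega_u\big)d\,dt=0 .
$$

The condition at $\tau_0$ says that $(\lambda^-)^Ty=I(\tau_0)$. So, by the proof of Lemma 4.1, condition (iv) is equivalent to
$$
DJ+\sum_k\mu_kD\Theta_k=0. \tag{5.2}
$$
For $\mu=0$ the inequalities (5.1) hold automatically. We then recover the conditions of [8] for an interior control without terminal constraints.

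**Theorem 5.1.** *Assume (H1), (H2) with Case 1–3, and (CQ). Let $u^*\in\mathcal U$.*

*(i) If $u^*$ is a limit of local minimizers of $(P_\varepsilon)$ along a sequence $\varepsilon\to0$, then $u^*$ satisfies (NC).*

*(ii) Suppose that $u^*$ satisfies (NC) with strict inequalities in (5.1), and is a strict local minimizer of $J$ on the set $\{\Theta=\Theta(u^*)\}$. Then for every neighborhood of $u^*$ there is $c>0$ such that, for all small $\varepsilon$, the neighborhood contains at least $c\,\varepsilon^{-K}$ local minimizers of $(P_\varepsilon)$.*

*Proof.* Choose a linear map $\zeta:\mathcal V\to\mathbb R^{\dim\mathcal V-K}$ such that $(D\Theta(u^*),\zeta)$ is invertible. If $\dim\mathcal V=K$, omit $\zeta$ throughout. There are unique $\mu$ and $\beta$ with
$$
DJ(u^*)+\sum_k\mu_kD\Theta_k(u^*)=\beta^T\zeta .
$$

We use $\Psi_\varepsilon=(Z,\zeta)$ as coordinates. By Proposition 3.1(i) and (4.4), almost everywhere
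$$
DZ(u)=L\,D\Theta(u^*)+O(\varepsilon+\|u-u^*\|),
$$
where $L$ is one of finitely many lower triangular matrices with positive diagonal entries $1/|s^-_{q_k}|$. The convex hull of these matrices is compact and consists of invertible matrices.

Averaging along segments shows that $\Psi_\varepsilon$ is bi-Lipschitz on a small ball $\mathcal B$ around $u^*$, with constants independent of $\varepsilon$. By invariance of domain, $\Psi_\varepsilon(\mathcal B)$ is open and contains a ball of fixed radius around $\Psi_\varepsilon(u^*)$.

Put $\hat J_\varepsilon=J_\varepsilon\circ\Psi_\varepsilon^{-1}$. By (4.3), almost everywhere and up to errors $O(\varepsilon+\|u-u^*\|)$,
$$
\frac{\partial\hat J_\varepsilon}{\partial\zeta}=\beta^T,\qquad
\frac{\partial\hat J_\varepsilon}{\partial Z_k}=\begin{cases}\ \ \Delta_k^1,&q_k=1,\\-\Delta_k^2,&q_k=2.\end{cases} \tag{5.3}
$$
Here $\Delta_k^q$ is evaluated at $(u^*,\mu)$, and $q_k$ is determined by $Z_k$ alone through (2.3).

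(i) Suppose that $\beta\ne0$ or that $\Delta_k^1\Delta_k^2<0$ for some $k$. For small $\mathcal B$ and $\varepsilon$, (5.3) shows that $\hat J_\varepsilon$ is strictly monotone in one coordinate. Then $J_\varepsilon$ has no local minimizer in $\mathcal B$, contrary to the assumption. Hence (5.1) and (5.2) hold.

(ii) For small $\mathcal B$ and $\varepsilon$, (5.3) shows that $\hat J_\varepsilon$ alternately increases and decreases in $Z_k$ on the intervals (2.3), whatever the other coordinates are. Call $Z^*$ a *valley* if each of its coordinates is a point where decrease changes to increase. The valleys form a translate of $4\varepsilon\mathbb Z^K$. Within any coordinate box contained in $\Psi_\varepsilon(\mathcal B)$,
$$
\hat J_\varepsilon(Z,\zeta)\ge\hat J_\varepsilon(Z^*,\zeta)\qquad\text{whenever }|Z-Z^*|_\infty\le2\varepsilon. \tag{5.4}
$$

Take $\mathcal B$ so small that $u^*$ is the only minimizer of $J$ on $\overline{\mathcal B}\cap\{\Theta=\Theta(u^*)\}$. Fix a small $\rho_1>0$. There is $\gamma>0$ such that $J\ge J(u^*)+3\gamma$ at the points of this set with $|\zeta(u-u^*)|=\rho_1$. By compactness and Lemma 2.1, there is a small $\rho_2>0$ such that, for small $\varepsilon$ and $|Z-Z(u^*)|_\infty\le\rho_2$,
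$$
\hat J_\varepsilon(Z,\zeta u^*)\le J(u^*)+\gamma,\qquad \hat J_\varepsilon(Z,\zeta)\ge J(u^*)+2\gamma\quad\text{if }|\zeta-\zeta u^*|=\rho_1 .
$$
So for each valley $Z^*$ in this cube, $\hat J_\varepsilon(Z^*,\cdot)$ attains its minimum over $|\zeta-\zeta u^*|\le\rho_1$ at an interior point. By (5.4), that point gives a local minimizer of $J_\varepsilon$. The cube contains at least $c\,\varepsilon^{-K}$ valleys. ∎

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, let $\bar u$ be a local minimizer of (P) at which $D^2J$ is positive definite and all $\kappa_k$ are nonzero. Then $\bar u$ lies on a smooth $K$-dimensional manifold of limits of local minimizers of $(P_\varepsilon)$. No other point of this manifold is stationary for (P).*

*Proof.* For small $\mu$, the function $J+\sum_k\mu_k\Theta_k$ has a strict local minimizer $u(\mu)$ which depends smoothly on $\mu$, with $u(0)=\bar u$. The derivative of $u(\mu)$ at zero is $-(D^2J)^{-1}D\Theta^T$, which is injective. Since $\Delta_k^q\to\kappa_k$ as $\mu\to0$, Theorem 5.1(ii) applies to $u(\mu)$. For $\mu\ne0$, (5.2) and (CQ) give $DJ(u(\mu))\ne0$. ∎

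A correction of size $O(\varepsilon)$ removes these additional limits.

**Corollary 5.3.** *Assume (H1) and (H2) with Case 1–3, and put*
$$
\tilde J_\varepsilon(u)=J_\varepsilon(u)-\sum_k\kappa_k(u)\,h(x_\varepsilon(\tau_k)).
$$
*Then $\tilde J_\varepsilon=J+O(\varepsilon)$, and $D\tilde J_\varepsilon=DJ+O(\varepsilon)$ almost everywhere. Every limit in $\mathcal U$ of local minimizers of $\tilde J_\varepsilon$ is stationary for (P).*

*Proof.* The estimates follow from Lemma 2.1, Proposition 3.1(i), (4.3) with $\mu=0$, and $|h(x_\varepsilon(\tau_k))|\le\varepsilon$. Near a point where $DJ\ne0$, they make $\tilde J_\varepsilon$ strictly monotone in a fixed direction. ∎

## 6. Examples

In all examples $h=x_1$, $x_1(0)=0$, and $x_1'=u+1$ in state 1, $x_1'=u-1$ in state 2. Thus $\alpha=(1+u)/2$ and $\omega=(1-u^2)/2$. Time and integral costs are represented by additional state variables.

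**Example 1 (a gradient of the wrong sign).** Let $t_f=2$, let $\mathcal V$ consist of the affine functions, and take the cost $x_1(2)-\frac58\int_0^2u\,dt$. For $u(t)=-t$ the trajectory leaves $\Sigma$ tangentially at $t=1$. In the direction $d\equiv1$,
$$
DJ\,d=-\tfrac14,\qquad D\Theta_1d=\tfrac12,\qquad\bar\mu=1.
$$
The limiting relay gradient in this direction is therefore $+\frac14$. In a neighborhood of this control, $DJ_\varepsilon d$ and $DJ\,d$ have opposite signs outside a set of measure $O(\sqrt\varepsilon)$.

**Example 2 (exponential variance).** Let $t_f=1$ and $\phi=x_1$, and let the control be constant on each of $N$ equal intervals. If $|u|<1$, then $J=0$ and the sliding gradient vanishes.

Let $u$ alternate between $\pm\frac12$, and let $d$ be the indicator of the first interval. Then $\theta(\tau_1^-)^2=1/(4N^2)$. By (3.2), each breakpoint multiplies $\mathbb E\,\theta^2$ by
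$$
\mathbb E\Big(\frac{s_q^+}{s_q^-}\Big)^2=1+\frac{(\alpha^+-\alpha^-)^2}{\alpha^-(1-\alpha^-)}=\frac73 .
$$
At the last node $\mathbb E\,s_q^{-2}=16/3$. Hence the limit distribution of the relay gradient has
$$
\operatorname{Var}(G_{\mathbf q}d)=\frac4{3N^2}\Big(\frac73\Big)^{N-1}.
$$

**Example 3 (an open set of limits).** Use the same space of controls, with $\mathcal U=(0,1)^N$, and the cost
$$
\int_0^1\Big(\tfrac12(u-t)^2+u\,x_1'\Big)dt .
$$
Problem (P) is a strictly convex quadratic problem, with minimizer $\bar u_k=(k-\frac12)/N$. Hypothesis (CQ) holds with $K=N$. At $\bar u$ we have $\kappa_k=-1/N$ for $k<N$ and $\kappa_N=\bar u_N$. By Corollary 5.2, every control in a neighborhood of $\bar u$ is a limit of local minimizers of $(P_\varepsilon)$.

For $N=1$, equation (5.2) gives $\mu=(u-\frac12)/u$, and
$$
4u\,\Delta^1=6u^2-3u+1>0,\qquad 4u\,\Delta^2=(3u-1)(2u+1).
$$
By Theorem 5.1, the set of limits in $(0,1)$ is exactly $[\frac13,1)$. The only stationary point of (P) is $\frac12$.

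## 7. Conclusions

The adjoint equations of a relay with vanishing hysteresis correspond to the Hamiltonian $\lambda^Tf_F+\mu\omega$, while those of sliding motion correspond to $\mu=0$. Under (CQ), for trajectories which end in the sliding mode, the sliding gradient is recovered as a mean value, and local minimizers lead to the wider conditions (NC). After a tangential exit the mean itself is in general biased. We have not treated several sliding arcs, exits caused by a jump of the control, or terminal constraints.

## References

[1] R. Abeyaratne, C. Chu and R. D. James, *Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy*, Philos. Mag. A, 73 (1996).

[2] M. A. Aizerman and F. R. Gantmakher, *On the stability of periodic motions*, J. Appl. Math. Mech., 22 (1958).

[3] C. Bonet, T. M. Seara, E. Fossas and M. R. Jeffrey, *A unified approach to explain contrary effects of hysteresis and smoothing in nonsmooth systems*, arXiv:1610.08276.

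[4] C. Bonet and T. M. Seara, *Two regularizations of the grazing-sliding bifurcation giving non equivalent dynamics*, J. Differential Equations, 332 (2022).

[5] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[6] A. Nurkanović, S. Albrecht and M. Diehl, *Limits of MPCC formulations in direct optimal control with nonsmooth differential equations*, Proc. European Control Conference, 2020.

[7] A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, *Finite elements with switch detection for direct optimal control of nonsmooth systems*, arXiv:2205.05337.

[8] R. Pytlak and D. Suski, *Algorithms for optimal control of hybrid systems with sliding modes*, arXiv preprint, 2021.

[9] V. Repecho, D. Biel, J. M. Olm and E. Fossas, *Switching frequency regulation in sliding mode control by a hysteresis band controller*, IEEE Trans. Power Electron., 32 (2017).

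[10] D. E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math., 114 (2010).

[11] H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake, *Do differentiable simulators give better policy gradients?*, Proc. ICML, 2022.

[12] V. I. Utkin, *Sliding Modes in Control and Optimization*, Springer, 1992.

[13] T. Westenbroek, X. Xiong, A. D. Ames and S. S. Sastry, *Optimal control of piecewise-smooth control systems via singular perturbations*, arXiv:1903.11781.

## Appendix A. Proof of Proposition 3.1 for Case 1–3–1

Write $\tau=\tau_K$. Choose a short window $[\tau-\delta_0,\tau+\delta_0]\subset(\tau_{K-1},t_f)$ without breakpoints. Since $f_F=f_1$ at the exit, (H2) gives constants $c,C>0$ such that, in this window and near $x(\tau)$,
$$
a_2\le-c,\qquad -C\le\frac d{dt}a_1\le-c\quad\text{along trajectories of }f_1 .
$$
We use two consequences.

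* An arc in state 2 lasts $O(\varepsilon)$ and changes $a_1$ by $O(\varepsilon)$.
* An arc in state 1 which starts with $a_1=A\ge0$ raises $h$ by at most $A^2/(2c)$. If it is continued to its highest point within the window, it raises $h$ by at least $A^2/(2C)$.

*Step 1: the state.* The estimate of $x_\varepsilon-x$ in Lemma 2.1 uses only $a_1>0>a_2$ and a lower bound on $a_1-a_2$. Along $x$, the value of $a_1$ is at least a positive multiple of $\tau-t$. Therefore $x_\varepsilon-x=O(\varepsilon)$ up to the time $\tau-M\varepsilon$, for a suitable constant $M$. At that time $a_1=O(\varepsilon)$.

Any arc in state 1 which begins later in the window raises $h$ by $O(\varepsilon^2)$, so it cannot cross the strip $|h|\le\varepsilon$. Thus state 2 is used only for a further time $O(\varepsilon)$. After the window, $h(x)$ is negative and bounded away from zero, so no more transitions occur. Hence $x_\varepsilon-x=O(\varepsilon)$ on $[0,t_f]$, and $J_\varepsilon=J+O(\varepsilon)$.

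*Step 2: the derivative.* Let $u\notin B_\varepsilon$ and fix $\delta<\delta_0$. Choose a time $t_*=\tau-\delta+O(\varepsilon)$ at which the relay is in state 1. Let $(Y,\theta)$ solve the limit system. By the proof of part (i), and since $s_1(t_*)=1+O(\delta)$,
$$
y(t_*)=Y(\tau)+\theta(\tau)r(\tau)+O(\delta)+O_\delta(\varepsilon). \tag{A.1}
$$

Let $A_1,\dots,A_\ell$ be the values of $a_1$ at the later transitions from state 1 to state 2. The jump matrix at the $i$-th of these, and its inverse, are
$$
S=\mathrm{Id}+\frac{(f_2-f_1)h_x}{A_i},\qquad S^{-1}=\mathrm{Id}+\frac{(f_1-f_2)h_x}{a_2}.
$$
Thus $\|S\|=O(1/A_i)$, while $S^{-1}$ is bounded. The return to state 1 occurs a time $O(\varepsilon)$ later, and its jump matrix is $S^{-1}+O(\varepsilon)$. The two jumps and the arc between them therefore change $y$ by $O(\varepsilon/A_i)(|y|+1)$.

For $i<\ell$, the following arc in state 1 crosses the strip with speed at most $A_i+O(\varepsilon)$. So $A_i$ is at least a constant times $\sqrt\varepsilon$, and that arc lasts at least $\varepsilon/A_i$. Consequently
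$$
\sum_{i=1}^\ell\frac\varepsilon{A_i}\le2\delta+\varepsilon^{1/4}.
$$
By Gronwall's inequality, $y(t)=y(t_*)+O(\delta+\varepsilon^{1/4})$ at all times $t\in[t_*,\tau+\delta]$ spent in state 1. Combine this with (A.1), let $\varepsilon\to0$, and then let $\delta\to0$. Since $e_K=\theta(\tau)$, we obtain $DJ_\varepsilon=G_{\mathbf q}+o(1)$.

*Step 3: the exceptional set.* It suffices to work in a small ball of controls. By (CQ) and (4.4), there is a fixed direction $v$ with $e_Kv\in[\frac34,\frac32]$ for all $\mathbf q$ and all controls in the ball.

Let $u\in B_\varepsilon$, and suppose that its last transition from state 1 to state 2 is the $j$-th one. For the control $u+\sigma v$, modify the relay so that it stays in state 1 after $j-1$ complete cycles. Let $b(\sigma)$ be the maximum of $h-\varepsilon$ on this final arc within the window. Then $0\le b(0)=O(\varepsilon^{3/2})$.

As long as $|b(\sigma)|\le\varepsilon$, the final arc raises $h$ by an amount between $\varepsilon$ and $3\varepsilon$. Its initial value of $a_1$ is then comparable to $\sqrt\varepsilon$. So it starts, and reaches its highest point, within $O(\sqrt\varepsilon)$ of the exit time. As in Step 2, all preceding transitions have normal speeds at least a constant times $\sqrt\varepsilon$. They therefore persist under small changes of $\sigma$ and under passage to limits.

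The estimates of Step 2 apply to the modified trajectory. The derivative of $b$ is $h_xy$ at the highest point, so almost everywhere
$$
b'(\sigma)=e_Kv+o(1)\in[\tfrac12,2].
$$
By continuation, for a small constant $c_1>0$,
$$
\sigma/2\le b(\sigma)\le O(\varepsilon^{3/2})+2\sigma,\qquad0\le\sigma\le c_1\varepsilon .
$$

For these $\sigma$, the true relay makes its $j$-th transition from state 1 with a speed $A$ satisfying $2c\,b\le A^2\le2C\,b$. If $c_1$ is small enough, the next arc in state 1 cannot cross the strip, so this transition is again the last of its kind. If also $\sigma\ge C_1\varepsilon^{3/2}$ with $C_1$ large enough, then $A\ge\varepsilon^{3/4}$. Hence
$$
u+\sigma v\notin B_\varepsilon\qquad\text{for }C_1\varepsilon^{3/2}\le\sigma\le c_1\varepsilon .
$$
On every line parallel to $v$, an interval of length $c_1\varepsilon$ therefore meets $B_\varepsilon$ in a set of measure at most $C_1\varepsilon^{3/2}$. Fubini's theorem gives the bound $O(\sqrt\varepsilon)$. ∎
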